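# Undecidability of lag selection in thin ICA for continuous-time linear sources and cumulants of order three or more

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The thin ICA contrast of Cruces and Cichocki extracts prescribed sources if there are time lags and positive weights for which their squared cumulants exceed those of the other sources. We prove that, for every cumulant order $q\ge3$, the existence of such lags is undecidable. This holds for two completely known stationary sources, each a finite sum of Poisson and Gaussian white noises passed through stable continuous-time filters with rational coefficients. When suitable lags exist, their length has no computable bound. The proof encodes a Diophantine equation with any number of unknowns in two real lags. For $q=2$, the two-source problem is equivalent to the nonnegativity problem for linear differential equations, which we do not settle. If a positive semidefinite matrix replaces the weights, the problem is decidable for this class, and $N$ tuples of arbitrarily short lags suffice for $N$ sources.

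## 1. INTRODUCTION

A method that estimates only some of the sources in a mixture needs a way to single out the wanted ones. In thin ICA [1] this is done through a set $\Omega$ of time tuples. The contrast adds the weighted squared cumulants of the output over $\Omega$, and its global maximum selects the sources with the largest sums. Assumption A4 of [1] asks for a set $\Omega$ that puts the wanted sources first. In the experiment of that paper the sources are generated by known rational filters, and seven short lags are enough.

A natural improvement would replace this assumption by a test on the source models, or by a bound on the lags that must be examined. The choice of lags is a familiar question for second order methods [2], where it has been approached through prior knowledge of an autocorrelation [3] and through asymptotic variances [4]. We show that for higher order cumulants of continuous-time linear sources with several inputs, neither an algorithmic test nor a computable bound exists.

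The difficulty is that a stationary cumulant of order three has only two arguments. Hilbert's tenth problem [5] yields undecidable inequalities in polynomials and sines, but the standard reduction uses one real variable for each unknown. Eleven integer unknowns are known to suffice [6]. Richardson [7] and Laczkovich [8] reach one variable by means of nested sines, which no finite-dimensional linear system generates. For one variable and linear systems, one meets the continuous Skolem and nonnegativity problems [9, 10], whose decidability is open to our knowledge. We prove that their two-variable versions are undecidable, and then realize the resulting functions as cumulants.

## 2. SIGNAL MODEL

The observations are a linear mixture of $N$ independent real sources with zero mean and unit variance. The mixing matrix and the noise play no role below, because A4 concerns the sources alone. As in the statement of A4 in [1], time is real.

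A *rational response* is a function $h(t)=\mathbf a^Te^{\mathbf Bt}\mathbf b$, $t\ge0$, where $\mathbf a,\mathbf B,\mathbf b$ have rational entries. It is *stable* if $\mathbf B$ can be chosen with all its eigenvalues in the open left half-plane. Rational responses are closed under sums, products and differentiation. The integral of a stable one is the rational number $-\mathbf a^T\mathbf B^{-1}\mathbf b$. We write $\mathcal R_m$ for the finite sums of products $h_1(d_1)\cdots h_m(d_m)$ of rational responses.

A *rational source* is a unit variance process given by a finite sum
$$s(t)=\sum_a\int_{-\infty}^{t}h_a(t-u)\,dZ_a(u),\tag{1}$$
under the following conditions.

**S1** Each pulse $h_a$ is a stable rational response.

**S2** The inputs $Z_a$ are independent. Each is a compensated Poisson process or a Brownian motion, with rational intensity (variance per unit time) $\lambda_a$.

Such a source is stationary and is specified by finitely many rational numbers. Given $\tau=(t_1,\dots,t_p)$, put the earliest time first and define the lags $d_l=t_{l+1}-t_1\ge0$. By Campbell's theorem [11], the cumulant $c(\tau)=\mathrm{Cum}(s(t_1),\dots,s(t_p))$ is
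$$c(\tau)=\sum_a\lambda_aI_p[h_a](d),\qquad I_p[h](d)=\int_0^\infty h(t)\prod_{l=1}^{p-1}h(t+d_l)\,dt,\tag{2}$$
where the Brownian inputs are left out if $p\ge3$.

Let $c_j$ be the cumulant function of $s_j$. For a finite set $\Omega$ of $q$-tuples and weights $w_\tau>0$, put
$$\psi_\Omega(s_j)=\sum_{\tau\in\Omega}w_\tau\,c_j(\tau)^2.\tag{3}$$
The zero lag is excluded when $q=2$. The *lag selection problem* of order $q$ asks whether A4 can be met by given rational sources. That is, it asks whether some $\Omega$ and $w$ make $\psi_\Omega(s_1),\dots,\psi_\Omega(s_P)$ distinct and larger than every $\psi_\Omega(s_j)$ with $j>P$.

We use Matiyasevich's theorem in the following form [5]: there is an integer polynomial $D(a,z)$ for which no algorithm decides, given the integer $a$, whether $D(a,\cdot)$ has an integer zero.

## 3. LAGS FOR THE EXTRACTION OF ONE SOURCE

Let $P=1$ and $N=2$. Then A4 can be met exactly when $|c_1(\tau)|>|c_2(\tau)|$ for some $\tau$. The next theorem, proved in Appendix A, shows that this cannot be decided even with an arbitrarily large relative margin.

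**Theorem 1** *Given $q\ge3$, a rational $\varepsilon\in(0,1)$ and an integer polynomial $D$, one can compute two rational sources with the same autocovariance, and with positive cumulants of all orders $p\ge3$, such that:*

*(a) If $D$ has no integer zero, then $c_1(\tau)\le\varepsilon c_2(\tau)$ for every tuple $\tau$ of every order $p\ge3$.*

*(b) If $D$ has an integer zero, then $c_2(\tau)\le\varepsilon c_1(\tau)$ for some $\tau\in(2\pi\mathbb Z)^q$.*

*The number of inputs, and a finite-dimensional space that contains all the pulses, can be fixed in terms of $q$, the number of unknowns of $D$ and a bound on its degree.*

In case (a), every choice of lags of order at least three ranks the unwanted source first. In case (b), a single tuple reverses the ranking.

**Corollary 1** *Fix $q\ge3$ and consider pairs of rational sources.*

*(i) Lag selection of order $q$ is undecidable, even with a fixed finite set of poles and with filters bounded in number and degree.*

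*(ii) It remains undecidable if the order may be chosen freely, or if (3) may combine different orders.*

*(iii) No computable function of the source descriptions bounds the lags needed in the solvable instances.*

*Proof.* Apply Theorem 1 to $D(a,\cdot)$ with $\varepsilon=1/2$. In case (a) every term of (3), of any order, is at least as large for $s_2$ as for $s_1$. This gives (i) and (ii).

Suppose that a bound $\ell$ as in (iii) could be computed. The maximum of $c_1/c_2$ over the lags in $[0,\ell]^{q-1}$ would be at most $1/2$ in case (a) and greater than $1$ in case (b). The maximum of a computable continuous function on a box can be approximated to any precision, so the two cases could be distinguished. ∎

Part (ii) covers the combination of orders announced in the first footnote of [1].

### 3.1. Encoding with two lags

Theorem 1 rests on the following result, proved in Appendix B.

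**Theorem 2** *Given $m\ge2$, a rational $\varepsilon\in(0,1)$ and an integer polynomial $D$, one can compute symmetric functions $G_1,G_2\in\mathcal R_m$, bounded below by a positive constant, such that:*

*(a) If $D$ has no integer zero, then $G_1\le\varepsilon G_2$ on $[0,\infty)^m$.*

*(b) If $D$ has an integer zero, then $G_2\le\varepsilon G_1$ along a sequence in $(2\pi\mathbb N)^m$ whose coordinates tend to infinity with bounded ratios.*

*Both functions are annihilated by $\chi(\partial/\partial d_l)$ for every $l$, where $\chi$ is a computable nonzero rational polynomial with all its roots on the imaginary axis. It depends only on $m$, the number of unknowns of $D$ and a bound on its degree.*

The idea is as follows. If the line $t\omega$ passes very close to a point of $2\pi\mathbb Z^n$, that point can be read from $t$ and the numbers $\sin\omega_jt$. Few lattice points are this close to the line. For a suitable algebraic direction $\omega$, however, multiplication by a high power of a unit moves any lattice point close to it. One lag carries the unit and the other carries the moved point. Their quotient ranges over enough integer vectors to test $D$.

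**Corollary 2** *Given commuting rational matrices $\mathbf B_1,\mathbf B_2$ and rational vectors $\mathbf a,\mathbf b$, it is undecidable whether $\mathbf a^Te^{\mathbf B_1t+\mathbf B_2t'}\mathbf b$ is nonnegative for all $t,t'\ge0$. It is also undecidable whether it has a zero there.*

### 3.2. Second order statistics

The *nonnegativity problem* of [9], for rational data, asks whether a rational response satisfies $f(t)\ge0$ for all $t\ge0$. Appendix C proves that the remaining order is exactly this problem.

**Theorem 3** *For two rational sources, $P=1$ and $q=2$, lag selection and the complement of the nonnegativity problem are computably reducible to each other.*

### 3.3. Sampled and discrete-time sources

The tuple in Theorem 1(b) lies on a fixed grid, so Corollary 1 also holds when the sources are sampled with period $2\pi$. The sampled models need not have rational coefficients.

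One can instead define rational sources directly in discrete time, with stable pulses $\mathbf a^T\mathbf B^t\mathbf b$ and i.i.d. centered Poisson or Gaussian inputs. For that class we prove undecidability only for $q\ge13$; see the end of Appendix A.

## 4. LAGS FOR THE EXTRACTION OF SEVERAL SOURCES

### 4.1. Positive weights

Undecidability extends to every $1\le P<N$. Take the pair of Theorem 1 with $\varepsilon=1/2$. Transfer a fraction $1-\rho$ of each Poisson intensity of $s_1$ to a Brownian input with the same pulse. By (2), this preserves the autocovariance and multiplies all higher cumulants by $\rho$.

As wanted sources, use $P$ independent processes of this kind with distinct rational values $\rho\in(1/2,1]$. As the others, use independent copies of $s_2$. Then A4 fails in case (a) and is met by one tuple in case (b).

### 4.2. Matrix weights

The obstruction disappears if (3) is replaced by
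$$\psi_{\Omega,\mathbf W}(s_j)=\sum_{\tau,\tau'\in\Omega}W_{\tau\tau'}\,c_j(\tau)c_j(\tau'),\qquad\mathbf W\succeq0,\tag{4}$$
with the same change in the contrast of the outputs. After factoring $\mathbf W$, this amounts to using linear combinations of the cumulant slices. These are still multilinear in the outputs and diagonal in the sources, so the updates of [1] keep their form.

**Theorem 4** *Consider $N$ rational sources, an order $q\ge2$ and a rational $\ell>0$.*

*(i) One can compute a set $\Omega_0$ of at most $N$ tuples, with lags in $(0,\ell)$, such that every contrast of type (4) agrees on all mixtures of these sources with one supported on $\Omega_0$.*

*(ii) For every $P$, it is decidable whether (4) can meet A4.*

*(iii) For $P=1$, A4 can be met unless $c_1=\sum_{j\ge2}a_jc_j$ at order $q$, with $\sum_j|a_j|\le1$. In that case it cannot.*

The proof is in Appendix D. In particular, two tuples of arbitrarily short lags solve every instance in case (b) of Theorem 1, once a cross term between them is allowed.

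## 5. DISCUSSION

The following remarks relate the results to earlier work and state their limits.

- Penalizing the distance to a lattice with trigonometric terms goes back to Richardson [7], and the removal of $\pi$ from such constructions to Laczkovich [8]. Recognizing powers of Pisot units through approximation properties and norms is a theme of work on generalized polynomials [12], where the integer part function is available. Equations in matrix exponentials were proved undecidable in [13] for non-commuting matrices whose number is part of the input. To our knowledge, Corollary 2 is the first result of this kind with two time variables.

- The theorems concern exact statistics, as A4 does. The cumulants in Theorem 1(b) differ by a large factor, but both decay exponentially with the lags. If cumulants below a fixed threshold are ignored, stability confines the search to a computable window. Similarly, Theorem 4 gives no bound on the conditioning of $\mathbf W$.

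- Both sources in Theorem 1 are non-Gaussian, so their mixture is separable in the usual sense. The undecidable question is whether the contrast can be made to prefer a specified one.

- Our sources have several inputs. We do not settle the case of one filter per source, the discrete-time rational case with $q\le12$, or the nonnegativity problem of Theorem 3.

## 6. CONCLUSIONS

For rational continuous-time sources and any cumulant order $q\ge3$, assumption A4 of thin ICA cannot be replaced by an equivalent algorithmic test, and the lags that it requires have no computable bound. Extending this to two sources at order two is equivalent to proving the continuous nonnegativity problem undecidable. The obstruction comes from the diagonal form of the weights: with cross terms, the design reduces to a finite semidefinite feasibility problem.

## A. PROOF OF THEOREM 1

Put $m=q-1$, and take $G_1,G_2,\chi$ from Theorem 2 with $\varepsilon/2$ in place of $\varepsilon$. Multiply $\chi$ by a power of its variable, so that $0$ is a root of the largest multiplicity, say $\mu+1$. Let $V$ be $e^{-t}$ times the real solution space of $\chi(d/dt)g=0$. Define
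$$b(t)=(1+t)^\mu e^{-t}\in V,\qquad\kappa(t)=e^{-2t}\notin V,$$
$$\beta(d)=\prod_{l=1}^m\big(b(d_l)+\kappa(d_l)\big)-\prod_{l=1}^mb(d_l).$$
The space $V$ is shift invariant and its elements are $O(b)$. For scalars $t,d\ge0$,
$$\kappa(t)b(d)\le b(t+d)\le b(t)b(d),\qquad\kappa(t+d)=\kappa(t)\kappa(d).\tag{5}$$

Let $\mathcal S$ be the finite-dimensional space of symmetric functions in $V^{\otimes m}$. Finitely many derivatives at the origin serve as coordinates on $\mathcal S$. We call an element rational if these coordinates are rational.

Intensities cannot be negative, so (2) does not directly give arbitrary linear combinations. The next lemma realizes any rational element of $\mathcal S$ up to a positive error that is negligible when all the lags are large and comparable.

**Lemma 1** *Given a rational $G\in\mathcal S$ and a rational $\Gamma\ge1$, one can compute a process (1) with Poisson inputs, not yet normalized, and a rational $\Gamma'\ge\Gamma$, such that its cumulant functions $c^{(p)}$ satisfy*
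$$\Gamma\beta\le c^{(q)}-G\le\Gamma'\beta,\tag{6}$$
$$\Gamma^pI_p[b]\le c^{(p)}\le(\Gamma')^pI_p[b]\qquad(p\ge3,\ p\ne q).\tag{7}$$

*Proof.* For a pulse $h=g+a\kappa$ with $g\in V$, define
$$\sigma[h](d)=\int_0^\infty h(t)\prod_{l=1}^mg(t+d_l)\,dt.$$
Shift invariance gives $\sigma[h]\in\mathcal S$. If $g$ is a rational response and $a$ is rational, then $\sigma[h]$ is rational, because its derivatives at the origin are integrals of stable rational responses. Expanding the product in (2) and using (5) gives a computable $C_h$ such that
$$|I_q[h]-\sigma[h]|\le C_h\beta,\qquad|I_p[h]|\le C_h^pI_p[b]\quad\text{for all }p.\tag{8}$$

We first show that these rational elements $\sigma[h]$ generate $\mathcal S$ as a convex cone. Define
$$(\mathcal KG)(d)=\int_0^\infty\kappa(t)\,G(d_1+t,\dots,d_m+t)\,dt.$$
This operator is invertible on $\mathcal S$, with inverse $2-\sum_l\partial/\partial d_l$. As $a\to\infty$,
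$$\sigma[g\pm a\kappa]/a\to\pm\mathcal K(g^{\otimes m}).$$
The powers $g^{\otimes m}$ with $g$ rational span $\mathcal S$, by polarization. A linear functional that is nonnegative on all our $\sigma[h]$ must therefore vanish. Since a proper convex cone in finite dimension lies in a half-space, the cone is all of $\mathcal S$.

Express each coordinate vector of $\mathcal S$, and its negative, as a nonnegative combination of such elements. The coefficients can be taken rational, since they solve a feasible rational linear program, and exhaustive search finds them. We obtain a finite list of pulses $h_a$, depending only on $V$ and $q$. Every rational element of $\mathcal S$ equals $\sum_a\lambda_a\sigma[h_a]$, with rational $\lambda_a\ge0$ bounded by a constant times its norm.

For an integer $L\ge1$, introduce three further inputs:

| pulse | intensity |
|---|---|
| $b+L^2\kappa$ | $L^{-3}$ |
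| $L^2b$ | $L^{-2q-1}$ |
| $L^{-2}b$ | $L^{2q-1}$ |

The sum $\sigma_L$ of their terms $\lambda\sigma[h]$ is rational and is $O(1/L)$. Use the finite list to represent $G-\sigma_L$. The intensities needed are bounded uniformly in $L$. By (8), the list contributes at most $C\beta$ in modulus to $c^{(q)}-G$, and at most $C^pI_p[b]$ to $c^{(p)}$. Here $C$ is computable and independent of $L$ and $p$.

For the last two pulses of the table, $I_q[h]=\sigma[h]$. For the first, every term of $I_q[h]-\sigma[h]$ is positive and contains at least one factor $L^2\kappa(t+d_l)$. Using $h\ge L^2\kappa$ and (5), its contribution to $c^{(q)}-G$ is at least
$$L^{-3}L^2L^2\,\beta(d)\int_0^\infty\kappa(t)^q\,dt=\frac{L}{2q}\,\beta(d).$$

At an order $p\ne q$, the first pulse contributes a nonnegative amount. The other two contribute
$$\big(L^{2(p-q)-1}+L^{2(q-p)-1}\big)I_p[b]\ \ge\ L^{|p-q|}I_p[b]\ \ge\ L^{p/(q+1)}I_p[b].$$
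Choose $L$ so that both $L/(2q)$ and $L^{1/(q+1)}$ are at least $\Gamma+C$. This gives the lower bounds in (6) and (7). With $L$ fixed, (8) gives the upper bounds. ∎

Let $\widetilde G_i=e^{-(d_1+\dots+d_m)}G_i$. These are rational elements of $\mathcal S$. Apply the lemma to $\widetilde G_1$ with $\Gamma=1$, obtaining a process $\xi_1$ and an upper constant $\Gamma_1$. Apply it to $\widetilde G_2$ with $\Gamma=\Gamma_1/\varepsilon$, obtaining $\xi_2$ and $\Gamma_2$. All their cumulants of order at least three are positive. By (7), $c_1\le\varepsilon c_2$ at each such order other than $q$.

If $D$ has no integer zero, then at order $q$
$$c_1\le\widetilde G_1+\Gamma_1\beta\le\varepsilon\big(\widetilde G_2+(\Gamma_1/\varepsilon)\beta\big)\le\varepsilon c_2.$$

If $D$ has an integer zero, follow the sequence of Theorem 2(b). Each term of $e^{d_1+\dots+d_m}\beta(d)$ is a polynomial times at least one factor $e^{-d_l}$, so it tends to zero. Since $G_1$ is bounded below,
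$$\frac{c_2}{c_1}\le\frac{\widetilde G_2+\Gamma_2\beta}{\widetilde G_1}\le\frac\varepsilon2+o(1).$$

It remains to normalize. Let $\xi_i'$ be an independent process with the pulses and intensities of $\xi_i$, but with Brownian inputs. Then $\xi_1+\xi_2'$ and $\xi_2+\xi_1'$ have the same autocovariance, and their higher cumulants are those of $\xi_1$ and $\xi_2$. Divide all intensities by the common variance, which is rational and positive. This gives two rational sources with the same ratios of cumulants. All their pulses lie in $V+\mathbb R\kappa$, and the number of inputs is fixed by the list above. ∎

*Discrete time.* Solvability in integers is undecidable for polynomials $D$ with eleven unknowns [6]. For $m\ge12$, take $G_1=1$ and
$$G_2=\varepsilon+\varepsilon^{-1}\prod D(d_{l_1}-d_{l_0},\dots,d_{l_{11}}-d_{l_0})^2,$$
where the product runs over all lists of twelve distinct indices. These functions satisfy (a) and (b) of Theorem 2 on integer lags. For (b), add a growing integer to every coordinate of $(0,z,0,\dots,0)$, where $D(z)=0$.

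The proof above now applies with $2^{-t}$ in place of $e^{-t}$, sums in place of integrals, and values at integers in place of derivatives at the origin. The space $V$ is $2^{-t}$ times the polynomials of degree at most $\mu=\deg G_2$. The inverse of $\mathcal K$ is $G(d)\mapsto G(d)-\frac14G(d_1+1,\dots,d_m+1)$, and $\sum_t\kappa(t)^q\ge1/(2q)$. This proves the claim of Section 3.3.

## B. PROOF OF THEOREM 2 AND COROLLARY 2

**The lattice.** Add an unknown $z_0$ that does not occur in $D$. Write the unknowns as $z_0,\dots,z_{n-1}$, with $n\ge2$, and let $\nu\ge1$ bound the degree of $D$. Consider
$$f(Y)=Y\prod_{j=1}^{n-1}(Y+3j)-1.$$
Since $f(0)<0<f(1)$, there is a root $\alpha_1\in(0,1)$. It satisfies $f'(\alpha_1)>0$ and $1/\alpha_1<(3n)^n$. For $1\le j<n$, the values of $f+1$ at $-3j\pm1$ have opposite signs and modulus at least $2$. Hence the other roots $\alpha_2,\dots,\alpha_n$ are real, distinct and less than $-2$.

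Identify $u\in\mathbb R^n$ with $u(Y)=\sum_{j=0}^{n-1}u_jY^j$ modulo $f$, and let $\mathbf M(u)$ be the matrix of multiplication by $u$. Define
$$\Delta(u)=\det\mathbf M(u),\qquad H(u,v)=\Delta(u)^\nu D\big(\mathbf M(u)^{-1}v\big).$$
By the adjugate formula, these are homogeneous integer polynomials of degrees $n$ and $n\nu$. For integer vectors $u,v$,
$$\Delta(u)=1\ \text{ and }\ H(u,v)=0\quad\Longrightarrow\quad\mathbf M(u)^{-1}v\text{ is an integer zero of }D.\tag{9}$$

For a root $\alpha$, let $\omega=\omega(\alpha)$ be the coefficient vector of $f(Y)/(Y-\alpha)$. Its entries are integer polynomials in $\alpha$, and $\omega_{n-1}=1$.

**Reading lattice points from two lags.** Choose an integer $J$ with $2^J\ge(3n)^n$, and put $K=2Jn\nu$. Let $S$ consist of the terms of degree less than $K$ in the Taylor series of $\arcsin$. The coefficients of that series are nonnegative rationals with sum $\pi/2$. Thus, for $|x|\le1$,
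$$|S(x)|\le2,\qquad|\arcsin x-S(x)|\le2|x|^K.$$
For an integer $\Lambda\ge1$ to be chosen, define
$$X_j(t)=\omega_jt-S(\sin\omega_jt),\qquad R=\Lambda(1+t^2+t'^2),$$
$$T(t,t')=R\sum_{j=0}^{n-1}\Big[(5-5\cos\omega_jt)^J+(5-5\cos\omega_jt')^J\Big].$$

Let $u$ and $v$ be nearest integer vectors to $t\omega/2\pi$ and $t'\omega/2\pi$, and suppose that $T<1$. We have $5-5\cos\theta\ge\theta^2$ on $[-\pi,\pi]$. Hence every entry of $t\omega-2\pi u$ and of $t'\omega-2\pi v$ has modulus at most $R^{-1/(2J)}\le1$. It follows that
$$\|X(t)-2\pi u\|_\infty\le2R^{-n\nu},\qquad\|X(t')-2\pi v\|_\infty\le2R^{-n\nu}.$$
The vectors $X(t),X(t'),2\pi u,2\pi v$ have entries of modulus at most $(\|\omega\|_\infty+4)R$. By homogeneity and the mean value theorem,
$$\begin{aligned}|H(X(t),X(t'))-(2\pi)^{n\nu}H(u,v)|&\le C/R,\\|\Delta(X(t))-(2\pi)^n\Delta(u)|&\le C/R.\end{aligned}\tag{10}$$
The constant $C$ is computable from $D$ and $\nu$, is valid for all the roots, and does not depend on $\Lambda$. Fix $\Lambda\ge10C$.

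Put $\eta=\varepsilon^2/(2nm^2)\le1/16$. Choose a rational $r$ such that $\gamma=(2\pi)^n/r$ satisfies $|\gamma-1|\le\eta$; in particular, $r>1$. Define
$$F_\alpha(t,t')=\eta+T(t,t')+H(X(t),X(t'))^2+9\left(\frac{\Delta(X(t))}{r}-1\right)^2.\tag{11}$$

**If $D$ has no integer zero, then $F_\alpha\ge1$ for every root $\alpha$.** Suppose that $F_\alpha(t,t')<1$. Then $T<1$, and (10) gives
$$(2\pi)^{n\nu}|H(u,v)|<1.1,\qquad|\gamma\Delta(u)-1|<\tfrac13+\tfrac1{10}.$$
Both $H(u,v)$ and $\Delta(u)$ are integers, so $H(u,v)=0$ and $\Delta(u)=1$. By (9), $D$ has an integer zero, a contradiction.

**If $D$ has an integer zero, then $F_{\alpha_1}\le2\eta$ along a sequence.** Let $z$ be a zero, with the free coordinate $z_0$ so large that $z(\alpha_1)>0$. The element $Y$ is invertible in $\mathbb Z[Y]/(f)$, because $f(0)=-1$. Therefore
$$u^{(k)}=Y^{-2k},\qquad v^{(k)}=Y^{-2k}z$$
are integer vectors, with $\Delta(u^{(k)})=1$ and $H(u^{(k)},v^{(k)})=0$. Lagrange interpolation at the roots gives
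$$v^{(k)}=\sum_{i=1}^n\alpha_i^{-2k}\frac{z(\alpha_i)}{f'(\alpha_i)}\,\omega(\alpha_i)=\alpha_1^{-2k}\frac{z(\alpha_1)}{f'(\alpha_1)}\,\omega(\alpha_1)+O(4^{-k}).$$
The same formula holds for $u^{(k)}$, with $1$ in place of $z$.

Take $\omega=\omega(\alpha_1)$, $t_k=2\pi u^{(k)}_{n-1}$ and $t_k'=2\pi v^{(k)}_{n-1}$. Both times are asymptotic to positive multiples of $\alpha_1^{-2k}$. Since $\omega_{n-1}=1$,
$$t_k\omega-2\pi u^{(k)}=O(4^{-k}),\qquad t_k'\omega-2\pi v^{(k)}=O(4^{-k}).$$
Consequently $T(t_k,t_k')=O(\alpha_1^{-4k}16^{-Jk})$, which tends to zero because $2^J\alpha_1>1$. For large $k$, (10) applies with $u=u^{(k)}$ and $v=v^{(k)}$, and $R\to\infty$. Thus
$$F_{\alpha_1}(t_k,t_k')\to\eta+9(\gamma-1)^2<2\eta.$$

**Symmetry and rational coefficients.** With $i$ ranging over $1,\dots,n$ and $(l,l')$ over the ordered pairs of distinct indices, put
$$G_2(d)=\prod_{i,l,l'}F_{\alpha_i}(d_l,d_{l'}),\qquad G_1(d)=\frac{\varepsilon}{nm^2}\,G_2(d)\sum_{i,l,l'}\frac1{F_{\alpha_i}(d_l,d_{l'})}.$$
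Both are polynomials with positive coefficients in the functions (11). They are symmetric in $d$ and bounded below by a positive constant.

If $D$ has no integer zero, then $G_1/G_2\le\varepsilon$. If it has one, then at $d=(t_k,t_k',\dots,t_k')$ with $k$ large,
$$G_1/G_2\ge\frac{\varepsilon}{2\eta nm^2}=\frac1\varepsilon.$$
This proves (a) and (b).

Every Taylor coefficient of $G_1$ or $G_2$ at the origin is a symmetric rational polynomial in $\alpha_1,\dots,\alpha_n$, so it is rational. In each variable, the two functions are exponential polynomials whose exponents are $\sqrt{-1}$ times integer combinations of the $\omega_j(\alpha_i)$. These integers, and the polynomial degrees, are bounded in terms of $m,n,\nu$.

All the roots of $f$ are real, so every algebraic conjugate of such an exponent lies on the imaginary axis. Take for $\chi$ a sufficiently high power of the product of the minimal polynomials of all the possible exponents. The fundamental solutions of $\chi(d/dt)g=0$ at the origin are rational responses. Expanding $G_1$ and $G_2$ in products of these solutions gives coefficients equal to their derivatives at the origin. Hence $G_1,G_2\in\mathcal R_m$, and every step is effective. ∎

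*Proof of Corollary 2.* Take $m=2$, $\varepsilon=1/2$ and $G=G_2-G_1$. Every element of $\mathcal R_2$ has the stated form, with $\mathbf B_1=\mathbf B\otimes\mathbf I$ and $\mathbf B_2=\mathbf I\otimes\mathbf B$ for a rational $\mathbf B$. If $D$ has no integer zero, then $G>0$ everywhere. Otherwise $G$ takes a negative value. Also $G(0,0)>0$, since $F_\alpha(0,0)\ge9$ for every root. In the second case $G$ therefore has a zero. ∎

## C. PROOF OF THEOREM 3

By (2), the autocovariances $r_1,r_2$ of two rational sources are rational responses on $d\ge0$, and they agree at $0$. Thus A4 can be met exactly when $r_2^2-r_1^2$ takes a negative value.

Conversely, let $f$ be a rational response. Choose an integer $a$ such that all the exponents of $g(t)=te^{-at}f(t)$ have real part less than $-1$. Put $h=2g-g'$ and $\kappa(t)=e^{-2t}$. Integration by parts gives
$$\int_0^\infty\kappa(t)h(t+d)\,dt=g(d).$$
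Since $g(0)=0$,
$$I_2[h+\kappa](d)-I_2[h-\kappa](d)=2g(d)+2\kappa(d)g(0)=4g(d).$$

Give $s_1$ the pulse $h-\kappa$ and $s_2$ the pulse $h+\kappa$, each with unit intensity. Compute an integer $C$ with $|h\pm\kappa|\le Ce^{-t}$. Add to each source an input with pulse $e^{-t}$ and intensity $C^2+1$.

Both autocovariances are now positive, and $r_2-r_1=4g$. The variances are equal, so one rescaling of the intensities normalizes both. Hence A4 can be met exactly when $g(d)<0$ for some $d>0$. By continuity, this happens exactly when $f$ takes a negative value on $[0,\infty)$. ∎

## D. PROOF OF THEOREM 4

Let $\mathbf c(\tau)=[c_1(\tau),\dots,c_N(\tau)]^T$, and let $\mathcal E\subseteq\mathbb R^N$ be the span of these vectors over all $q$-tuples. For outputs $y^{[l]}=\sum_jg^{[l]}_js_j$, the joint cumulant at $\tau$ is $\sum_jc_j(\tau)\prod_lg_j^{[l]}$. The contrast therefore depends on $\Omega$ and $\mathbf W$ only through
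$$\mathbf K=\sum_{\tau,\tau'}W_{\tau\tau'}\,\mathbf c(\tau)\mathbf c(\tau')^T,$$
and $\psi_{\Omega,\mathbf W}(s_j)=K_{jj}$. This matrix is positive semidefinite with range in $\mathcal E$. Every such matrix is obtained from any set $\Omega_0$ whose vectors $\mathbf c(\tau)$ form a basis of $\mathcal E$.

By (2), $\mathbf c$ is an analytic function of the lags. Thus $\mathcal E$ is spanned by its values at rational lags in $(0,\ell)^{q-1}$, and also by its derivatives at the origin. These derivatives are computable rational vectors. A known finite number of them suffices, because $\mathbf c$ satisfies a known linear differential equation in each lag. We can therefore compute $\mathcal E$. A search over rational lags, with increasing numerical precision, finds $\dim\mathcal E$ tuples with a nonzero minor of that size. This proves (i).

Assumption A4 asks for $\mathbf K\succeq0$ with range in $\mathcal E$ and with certain strict inequalities between its diagonal entries. This is a first-order sentence over the reals with rational coefficients, so it is decidable by Tarski's theorem [14]. This proves (ii).

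Part (iii) is an analogue of Elfving's criterion in optimal design [15]. The square root of (4) is a seminorm of $c_j$. If $c_1$ lies in the convex hull of $\pm c_2,\dots,\pm c_N$, its seminorm cannot exceed all of theirs. Otherwise, separation gives a linear functional $\phi$ on the span of the $c_j$ with $\phi(c_1)>\max_{j\ge2}|\phi(c_j)|$. Write $\phi$ as a combination of the evaluations on $\Omega_0$, with coefficient vector $\mathbf w$. Then $\mathbf W=\mathbf w\mathbf w^T$ meets A4. ∎
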